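# The Limits of Validation Losses for Instrumental Variable Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for instrumental variable (IV) regression are commonly selected by computing a validation loss for each candidate and keeping the smallest. DeepGMM, for example, uses an approximation of its variational objective. We determine how much could be gained by designing a better loss, allowing any function of the data and of one candidate. We study worst-case selection from $n$ observations among a fixed number of candidates with bounded residuals, one of which is correct. Moment violations are multiples of functions in a known class, and instrument strength is a fixed, sufficiently small constant. For a class of ReLU networks with six hidden units and $d$ Gaussian inputs, with $Cn^{2/3}\le d\le cn$, the smallest error that any loss can resolve is of order $\sqrt{d/n}$. The DeepGMM objective attains this rate. Yet a rule that fits critics to differences of candidates resolves errors of order $1/\sqrt n$. For one relevant instrument among $M\le e^{cn}$ independent signs, the best loss has resolution exactly of order $\sqrt{\log(2+M/n)/n}$. There is no gap when the class spans at most $n$ dimensions.

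## 1 Introduction

In supervised learning, each model can be evaluated on its own. We compute its held-out error, and models built by different people can then be ranked by these numbers. Suppose instead that two analysts estimate a demand curve, using many cost variables as instruments for price. Held-out prediction error now rewards whichever curve better reproduces the confounding. We would like another number to replace it.

Bennett, Kallus and Schnabel [3] propose one as part of DeepGMM. A critic searches a class of neural networks for a violated moment condition, and the value of this search measures the quality of the model. An approximation of that value drives their hyperparameter tuning and early stopping. They stress that their critic class is not a linear subspace, so that it can have low complexity and still span very many moments. The noise in the critic's value nevertheless grows with that complexity. One might hope that debiasing, cross-fitting or a different objective would remove this cost.

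In this paper, we show that it can be unavoidable. We consider $K$ candidates with bounded residuals, one of them correct, whose moment violations are multiples of functions in a known class. Our main result applies when that class contains many nearly uncorrelated functions. For every way of scoring candidates separately, it gives a problem on which the correct candidate wins with probability at most $1/K+O(\kappa)$, where $\kappa$ measures instrument strength. For a small constant $\kappa$, this is little better than guessing. In our neural example, the wrong candidates have errors of the order of the critic's Rademacher complexity, even though the data suffice to select at the parametric rate. Thus the DeepGMM objective is rate-optimal among validation losses, and every validation loss is polynomially suboptimal among selection rules.

The result does not follow from the difficulty of testing a single model. Similar candidates have nearly the same residuals, so most of the noise in their scores can cancel. For linear classes of dimension up to $n$, we show that it cancels well enough to give the parametric rate. Our proof must exclude such cancellation for arbitrary measurable scores.

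## 2 Setup and Notation

We observe a sample $D$ of $n=2m$ independent copies of $(X,Y,Z)$: a treatment, an outcome and an instrument. We are given fixed candidates $g_1,\dots,g_K$, where $K\ge2$, with residuals $r_k=Y-g_k(X)$. We write $\hat{\mathbb E}$ for the sample mean and $\hat{\mathbb E}_1,\hat{\mathbb E}_2$ for the means over the two halves of $D$.

The law of $Z$ is known. So is a class $\mathcal Q$ of functions with $|q|\le1$ and $\mathbb E[q(Z)^2]\ge\nu^2>0$. We take $\mathcal Q$ to be finite or continuously parametrized by a compact metric space. Its Rademacher complexity is
$$\rho=\mathbb E\sup_{q\in\mathcal Q}\Big|\frac1m\sum_{i=1}^m\sigma_iq(Z_i)\Big|,$$
where the $\sigma_i$ are independent uniform signs.

An *instance* consists of the candidates and a law for $(X,Y,Z)$ with the given marginal. For $\delta>0$ and $0<\kappa\le1$, let $\mathcal I(\delta)$ be the set of instances satisfying the following.

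**Assumption 1 (Boundedness).** $|r_k|\le1$ for every $k$.

**Assumption 2 (Realizability).** For some $k^*$, the residual $\epsilon=r_{k^*}$ has $\mathbb E[\epsilon\mid Z]=0$ and $\mathbb E[\epsilon^2\mid Z]\ge1/8$.

**Assumption 3 (Separation).** For $k\ne k^*$, we have $\mathbb E[r_k\mid Z]=\beta_kq_k(Z)$ with $q_k\in\mathcal Q$ and $|\beta_k|\ge\delta$.

**Assumption 4 (Instrument strength).** For $k\ne k^*$, we have $|g_k(X)-g_{k^*}(X)|\le|\beta_k|/\kappa$.

The root mean squared error of $g_k$ against $g_{k^*}$ lies between $\nu|\beta_k|$ and $|\beta_k|/\kappa$. The same is true after projecting onto $Z$. For fixed $\nu$ and $\kappa$, ill-posedness therefore plays no role.

A *selection rule* maps $(D,g_1,\dots,g_K)$ to an index $\hat k$. A *validation loss* is a real-valued map $S(g,D)$, used through the rule
$$\hat k\in\operatorname*{arg\,min}_k S(g_k,D).$$
Ties are broken by a fixed or independently randomized order. The loss may be randomized, may inspect the whole function $g$, and may depend on $n,K,\mathcal Q,\kappa,\delta$ and the law of $Z$. We require only joint measurability when $g$ ranges over a continuous finite-dimensional family. It may not look at the other candidates.

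The *resolution* of a rule is the infimum of those $\delta$ for which $\mathbb P(\hat k=k^*)\ge3/4$ throughout $\mathcal I(\delta)$. Let $\delta_{\rm loss}$ be the infimum of the resolution over validation losses, and $\delta_{\rm all}$ the infimum over all rules.

### 2.1 Existing methods for IV model selection

**Moment losses.** The DeepGMM objective, with weights evaluated at the candidate itself, is
$$\Psi(g;\mathcal F)=\sup_{f\in\mathcal F}\ \hat{\mathbb E}\big[f(Z)(Y-g(X))\big]-\tfrac14\hat{\mathbb E}\big[f(Z)^2(Y-g(X))^2\big].\tag{1}$$
This is a validation loss for any $\mathcal F$ fixed in advance. So are the corresponding kernel and regularized criteria [2, 5, 17]. Dikkala et al. [5] bound the error of minimax estimators by critical radii that include that of the critic class.

**Two-stage losses.** Another approach estimates the conditional expectation operator and validates the second stage [8, 11]. Ghassami et al. [7] debias this loss and prove an oracle inequality whose remainder involves the error of the estimated operator. These are validation losses when the nuisances are fitted without reference to the other candidates and $D$ includes the data used to fit them.

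**Pairwise comparisons.** Selection using tests built from pairs of candidates goes back at least to Yatracos [16]. It is also used for value functions in reinforcement learning [12, 13, 15]. These rules are not validation losses. We know of no published lower bound showing that IV selection needs them.

## 3 The Resolution of Validation Losses

We begin with the lemma that lets us handle arbitrary scores. All proofs are in Appendix A.

### 3.1 A smoothing lemma

Let $V\in[-1,1]^n$ have independent coordinates with density $\chi(v)\propto(1-v^2)^4$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Lemma 1.** *Let $L:\mathbb R^n\to\mathbb R$ be measurable, let $\eta>0$, and put $F(x,t)=\mathbb P(L(x+\eta V)\le t)$. Then $F$ is continuously differentiable in $x$. For every fixed $x$ and every square-integrable random vector $W$,*
$$\mathbb E\sup_t\big|\langle\nabla_xF(x,t),W\rangle\big|\le\frac{C_1}{\eta}\,\big\|\mathbb E[WW^\top]\big\|^{1/2},$$
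*where $C_1$ is an absolute constant.*

The bound does not involve the dimension. A score's distribution function barely moves along a direction that is hard to predict, even if that direction has length $\sqrt n$. The supremum over $t$ is inside the expectation because the threshold will be the best competing score, which may carry information about $W$.

### 3.2 Lower bound

Call $\mathcal Q$ *$H$-spread*, for $H>0$, if there is a probability measure $\mu$ on $\mathcal Q$ such that
$$\mathbb E_{q,q'\sim\mu}\big[R^2e^{H|R|}\big]\le n^{-2},\qquad R=\mathbb E_Z[q(Z)q'(Z)],\tag{2}$$
with $q,q'$ independent. For example, $M>n^2$ orthonormal functions are $\log(M/n^2)$-spread.

**Theorem 1.** *Let $\kappa\le1/24$ and $0<\delta\le3\kappa$. Suppose that one of the following holds:*

*(i) $\mathcal Q$ is $H$-spread and $\delta\le\sqrt{H/(8n)}$;*

*(ii) $Z$ is uniform on $\{-1,1\}^M$ with $M\ge en$, $\mathcal Q$ consists of the $M$ coordinates, and $\delta\le\frac18\sqrt{\kappa\log(M/n)/n}$.*

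*Then for every validation loss there is an instance in $\mathcal I(\delta)$ on which*
$$\mathbb P(\hat k=k^*)\le\frac1K+C_0\kappa,$$
*where $C_0$ is an absolute constant.*

*If $K=2$ and the loss depends only on $(Y_i-g(X_i),Z_i)_{i\le n}$, the instance can be taken to be a scalar linear IV model, with $g_1=0$, $g_2(x)=\delta x/\kappa$, $|X|\le1$, and $|\mathbb E[X\mid Z]|\ge\kappa|q(Z)|$ for some $q\in\mathcal Q$.*

The proof moves the residuals of the correct candidate continuously until they have the law of a wrong candidate's residuals. At the end of this path all candidates are alike, so $k^*$ wins with probability $1/K$. The velocity of the path depends on a hidden $q\in\mathcal Q$ and is hard to predict from any single residual vector. By Lemma 1, the winning probability changes little along the way.

For general losses we also mask the treatment, so that knowing one candidate does not reveal the other candidates' residuals. That instance has $Y\equiv0$, and the correct function is identified only among the candidates. The linear instance has neither feature, and it already defeats (1) for every fixed $\mathcal F$.

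Some upper bound on $\kappa$ is necessary. With coordinate instruments and $\kappa=1$, the assumptions force $r_k-\epsilon=\beta_kq_k(Z)$. Held-out squared error then has resolution $O(n^{-1/2})$ for fixed $K$.

### 3.3 Upper bound for the DeepGMM objective

**Theorem 2.** *There are $c,C>0$, depending only on $\nu$, such that the following holds. If $\rho+\sqrt{\log K/n}\le c$, then the loss (1) with $\mathcal F=\{\lambda q:|\lambda|\le1,\ q\in\mathcal Q\}$ has resolution at most $C(\rho+\sqrt{\log K/n})$.*

This is a routine bound in the spirit of [5]. For fixed $K$, $\nu$ and small $\kappa$, it matches Theorem 1 whenever $H$ is of order $n\rho^2$.

## 4 Practical Considerations in Choosing the Critics

**Pooling critics.** In their implementation, the authors of [3] replace $\mathcal F$ in (1) by the critic iterates collected from all training runs. They present this pool as a surrogate for the full class. A pool trained together with the candidates falls outside Theorem 1, since it lets one candidate's score depend on the others. The theorem shows that some such dependence is necessary for an improvement.

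**Fitting critics to differences.** One suitable pool is the following. For each pair $k<l$, choose
$$f_{kl}\in\operatorname*{arg\,max}_{q\in\mathcal Q}\big|\hat{\mathbb E}_1[q(Z)(g_k(X)-g_l(X))]\big|,$$
and then select
$$\hat k\in\operatorname*{arg\,min}_j\ \max_{k<l}\big|\hat{\mathbb E}_2[f_{kl}(Z)r_j]\big|.\tag{3}$$
This combines split-sample IV [1] with minimum-distance selection [16]. We use it as a benchmark and claim no novelty for the principle.

**Theorem 3.** *There are $c,C>0$, depending only on $\nu$, such that rule (3) has resolution at most $C\sqrt{\log K/n}$ whenever $\rho+\sqrt{\log K/n}\le c\kappa$. Without any condition on $\rho$, every rule has resolution at least $1/(4\sqrt n)$.*

The difference $g_k-g_{k^*}$ has signal and noise of the same order, however small its size. A useful critic can therefore be learned from it even when none can be learned from either residual.

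## 5 Examples

We now determine both resolutions in four scenarios. Fix $K\ge2$ and $\kappa\le\min\{1/24,\,1/(8C_0)\}$. In this section, $c$, $C$ and the constants in $\asymp$ may depend on $K$, $\kappa$, $\nu$ and the integer $p$ below.

### 5.1 Low-dimensional scenarios

**Theorem 4.** *If $\mathcal Q$ spans a space of dimension at most $n$, then $\delta_{\rm loss}\asymp\delta_{\rm all}\asymp n^{-1/2}$.*

For comparison, detecting a signal of unknown direction in $M$ dimensions classically requires size $M^{1/4}/\sqrt n$ [9]. A loss can thus rank candidates well below the usual detection threshold.

### 5.2 High-dimensional scenarios

**Theorem 5.** *In each of the following scenarios, $\delta_{\rm all}\asymp n^{-1/2}$, and rule (3) attains this rate.*

*(a) **One relevant instrument.** Let $Z$ be uniform on $\{-1,1\}^M$, let $\mathcal Q$ consist of the coordinates, and suppose $\log(2M)\le cn$. Then*
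$$\delta_{\rm loss}\asymp\sqrt{\frac{\log(2+M/n)}n}.$$

*(b) **Neural networks.** For each integer $p\ge3$ there is a linear combination $\phi$ of $p+3$ ReLU units with the following property. Let $Z\sim N(0,I_d)$ and $\mathcal Q=\{z\mapsto\phi(\langle w,z\rangle):|w|=1\}$. If $Cn^{2/p}\le d\le cn$, then*
$$\delta_{\rm loss}\asymp\sqrt{d/n}.$$

*(c) **Group-specific instruments.** Let $Z=(A,Z^{(1)},\dots,Z^{(M)})$ be uniform on $\{1,\dots,b\}\times\{-1,1\}^M$. Let $\mathcal Q$ consist of the functions $Z^{(j(A))}$ for all maps $j:\{1,\dots,b\}\to\{1,\dots,M\}$. If $M\ge n^3$ and $b\log M\le cn$, then*
$$\delta_{\rm loss}\asymp\sqrt{b\log M/n}.$$

*In (b) and (c), the loss of Theorem 2 attains the order of $\delta_{\rm loss}$.*

In (a), a validation loss can achieve the parametric rate if and only if $M=O(n)$. In (b) with $d$ proportional to $n$, no validation loss is uniformly consistent, although rule (3) has the parametric rate. Scenario (c), with $M=n^3$ and $b$ of order $n/\log n$, has the same gap. There the critics can be fitted group by group, so rule (3) runs in polynomial time.

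## 6 Conclusions

**Other related literature and future work.** The overlap calculation behind (2) is the second-moment method of minimax testing [9]. Hiding structure behind labels that do not repeat in the sample is familiar from lower bounds in offline reinforcement learning [6]. Our loss for Theorem 5(a) resembles thresholded estimators of sparse quadratic functionals [4]. The new step is the combination of Lemma 1 with a transport of the residuals, which controls comparisons between highly dependent scores.

Our bounds are worst-case over candidates, and we have not optimized the constant $C_0$. We do not determine the resolution of the pool of training iterates used in [3]. A formula for $\delta_{\rm loss}$ valid for every class $\mathcal Q$ also remains open.

**Conclusions.** Under Assumptions 1–4 with a small fixed $\kappa$, we found the best possible resolution of a validation loss for several classes of moment violations. For the neural class, no other loss improves on the rate of the DeepGMM objective. A polynomial improvement is available, but only to rules that look at the candidates jointly.

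## A Omitted Proofs

### Proof of Lemma 1

Extended by zero, $\chi$ is continuously differentiable with compact support. Differentiating the convolution gives
$$\nabla_xF(x,t)=\eta^{-1}\mathbb E\big[\ell(V)\mathbf 1\{L(x+\eta V)\le t\}\big],$$
where $\ell=-\chi'/\chi=8v/(1-v^2)$ acts coordinatewise. The coordinates of $\ell(V)$ are independent and centered, with a finite fourth moment $\mu_4$. Hence $\mathbb E\langle u,\ell(V)\rangle^4\le3\mu_4$ for every unit vector $u$. By Hölder's inequality, every event $E$ satisfies
$$\big|\mathbb E[\ell(V)\mathbf 1_E]\big|\le C_2\,\mathbb P(E)^{3/4},\qquad C_2=(3\mu_4)^{1/4}.$$

Let $U$ be the randomized probability integral transform of $L(x+\eta V)$. It is uniform on $[0,1]$, and for each $t$ the events $\{L(x+\eta V)\le t\}$ and $\{U\le F(x,t)\}$ agree almost surely. Define $G(a)=\mathbb E[\ell(V)\mathbf 1\{U\le a\}]$. Then
$$\nabla_xF(x,t)=\eta^{-1}G(F(x,t)),\qquad G(0)=0,\qquad|G(a)-G(a')|\le C_2|a-a'|^{3/4}.$$

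Let $G_{j,i}$ be the increment of $G$ over the $i$th dyadic interval of length $2^{-j}$. By binary expansion and continuity, each $G(a)$ is a sum containing at most one increment from each level $j\ge1$. With $\sigma^2=\|\mathbb E[WW^\top]\|$, we get
$$\mathbb E\sup_a|\langle G(a),W\rangle|\le\sum_{j\ge1}\Big(\sum_{i\le2^j}\mathbb E\langle G_{j,i},W\rangle^2\Big)^{1/2}\le C_2\sigma\sum_{j\ge1}2^{-j/4}.\qquad\square$$

### Proof of Theorem 1

Put $\tau=4\delta$ and $\eta=\delta/(3\kappa)$. Then $\tau\le1/2$, $\eta\le1$ and $\tau/\eta=12\kappa\le1/2$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities on $\mathbb T$ are relative to the uniform law, and functions on $\mathbb T^n$ are viewed as periodic functions on $\mathbb R^n$.

**Step 1: The residuals.** Fix $q\in\mathcal Q$ and $k^*$. For one observation, draw $Z$, a uniform $\xi\in\mathbb T$, and $V_1,\dots,V_K$ with density $\chi$, all independently. For $0\le s\le\tau$, define $\xi(s)$ by
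$$\xi(s)+s\,q(Z)\sin\xi(s)=\xi.$$
The map $x\mapsto x+sq(Z)\sin x$ is a diffeomorphism of $\mathbb T$. Thus, given $Z$, the density of $\xi(s)$ is $1+sq(Z)\cos x$. Also $|\xi(s)-\xi|\le s$ and
$$\dot\xi(s)=-\frac{q(Z)\sin\xi(s)}{1+sq(Z)\cos\xi(s)}.\tag{4}$$
Set
$$\zeta_{k^*}=\xi(0)+\eta V_{k^*},\qquad\zeta_k=\xi(\tau)+\eta V_k\quad(k\ne k^*),\qquad r_k=\cos\zeta_k.$$

The angle $\zeta_{k^*}$ is uniform and independent of $Z$, so Assumptions 1 and 2 hold. For $k\ne k^*$,
$$\mathbb E[r_k\mid Z]=\beta q(Z),\qquad\beta=\tfrac\tau2\,\mathbb E\cos(\eta V_k)\ge\tfrac\tau4=\delta.$$
Moreover, $|r_k-r_{k^*}|\le\tau+2\eta\le3\eta=\delta/\kappa\le\beta/\kappa$. Any instance with these residuals therefore belongs to $\mathcal I(\delta)$.

We draw $k^*$ uniformly and, independently, $q\sim\mu$. In case (i), $\mu$ is given by (2). In case (ii), it is uniform. From now on, $Z,\xi,V_k,\zeta_k$ denote the arrays for all $n$ observations.

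**Step 2: Reducing each score to a function of one residual vector.** We construct instances for which the scores have the form
$$S(g_k,D)=L_k(\zeta_k;Z,\omega),\tag{5}$$
where $\omega$ is independent of $(k^*,q,Z,\xi,V_1,\dots,V_K)$ and the maps $L_k$ are fixed.

For the linear instance with $K=2$, take $Y=r_1$, $X=\kappa(r_1-r_2)/\delta$, $g_1=0$ and $g_2(x)=\delta x/\kappa$. The residuals are $r_1$ and $r_2$, and Step 1 gives the stated bounds on $X$ and $\mathbb E[X\mid Z]$. A loss depending only on residuals and instruments satisfies (5), with $\omega$ the random seed for the loss and for breaking ties.

For a general loss, take an integer $N\ge n^2/\kappa$. Draw independent uniform masks $a_k(j)\in\mathbb T$ for $k\le K$ and $j\le N$. These are part of the instance. Each observation has an independent uniform label $J\in\{1,\dots,N\}$, and we set
$$Y=0,\qquad X=(J,U_1,\dots,U_K),\qquad U_k=\zeta_k+a_k(J),$$
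$$g_k(j,u)=-\cos(u_k-a_k(j)).$$
Again $Y-g_k(X)=r_k$.

The labels $J_1,\dots,J_n$ are distinct except with probability at most $\kappa$. Condition on their being distinct. Let $\omega$ consist of the labels, all the $U_{ik}$, the masks at unused labels, and the random seed. Each used mask appears once, so the $U_{ik}$ are independent and uniform, and $\omega$ has the required independence. The sample is a function of $(Z,\omega)$. Since $a_k(J_i)=U_{ik}-\zeta_{ik}$, the entire function $g_k$ is determined by $(\zeta_k,\omega)$. This proves (5), at an additive cost of $\kappa$ in the final probability.

**Step 3: Comparison with guessing.** Define
$$F_k(x,t)=\mathbb P_V\big(L_k(x+\eta V;Z,\omega)\le t\big),\qquad d_k=\sup_t|F_k(\xi(0),t)-F_k(\xi(\tau),t)|.$$
Consider a second experiment in which $\zeta_{k^*}$ is replaced by $\xi(\tau)+\eta V_{k^*}$ in (5). Its winner is independent of $k^*$, and so equals $k^*$ with probability $1/K$.

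Condition on $k^*=k$ and on every underlying variable except $V_k$. The other scores are the same in both experiments. Candidate $k$ wins exactly when its score lies in a fixed open or closed lower half-line. The two conditional winning probabilities therefore differ by at most $d_k$, using left limits for an open half-line. Hence
$$\mathbb P(\hat k=k^*)\le\frac1K+\frac1K\sum_k\mathbb E\,d_k.\tag{6}$$

**Step 4: Integrating along the path.** Write $q_i=q(Z_i)$. For $x\in\mathbb T^n$, put
$$\Lambda_{q,s}(x)=\prod_i(1+sq_i\cos x_i),\qquad w_{q,s}(x)=\Big(\frac{-q_i\sin x_i}{1+sq_i\cos x_i}\Big)_{i\le n}.$$
For a truncation level $B\in[1,\infty]$, define
$$\Gamma_s(x,Z)=\int\Lambda_{q,s}\mathbf 1\{\Lambda_{q,s}\le B\}\,w_{q,s}w_{q,s}^\top\,d\mu(q).$$
Let $\bar{\mathbb E}$ denote expectation with $x$ uniform and independent of $Z$.

Let $E_B$ be the event that $\Lambda_{q,s}(\xi(s))\le B$ for all $s\le\tau$. Put $W_s=\dot\xi(s)\mathbf 1\{\Lambda_{q,s}(\xi(s))\le B\}$. The fundamental theorem of calculus gives
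$$d_k\le\mathbf 1_{E_B^c}+\int_0^\tau\sup_t|\langle\nabla_xF_k(\xi(s),t),W_s\rangle|\,ds.$$
By (4), Bayes' rule and the independence of $\omega$,
$$\mathbb E[W_sW_s^\top\mid\xi(s)=x,Z,\omega]=\frac{\Gamma_s(x,Z)}{\int\Lambda_{q,s}(x)\,d\mu(q)}.$$
The denominator is the density of $\xi(s)$ given $Z$. The expected operator norm of this conditional matrix is thus $\bar{\mathbb E}\|\Gamma_s\|$. Applying Lemma 1 conditionally on $(\xi(s),Z,\omega)$, and then Jensen's inequality, yields
$$\mathbb E\,d_k\le\mathbb P(E_B^c)+12\kappa C_1\sup_{s\le\tau}\big(\bar{\mathbb E}\|\Gamma_s\|\big)^{1/2}.\tag{7}$$

**Step 5: Case (i).** Take $B=\infty$. Each coordinate of $w_{q,s}$ is at most $2$ in absolute value. The diagonal part of $\Gamma_s$ therefore has norm at most $4\int\Lambda_{q,s}\,d\mu$, whose mean is $4$. For $i\ne l$,
$$(\Gamma_s)_{il}=\sin x_i\sin x_l\int q_iq_l\prod_{h\ne i,l}(1+sq_h\cos x_h)\,d\mu(q).$$
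Square this using two independent draws $q,q'$. Integrating over $x$ and then $Z$ gives
$$\bar{\mathbb E}(\Gamma_s)_{il}^2=\tfrac14\mathbb E_{q,q'}\big[R^2(1+s^2R/2)^{n-2}\big]\le\frac1{4n^2},$$
by (2) and $ns^2/2\le8n\delta^2\le H$. The off-diagonal part has expected Frobenius norm at most $1/2$. Thus $\bar{\mathbb E}\|\Gamma_s\|\le9/2$.

**Step 6: Case (ii).** Take $B=M/n\ge e$. Since $|\xi_i(s)-\xi_i|\le\tau$,
$$\log\Lambda_{q,s}(\xi(s))\le\tau\Big|\sum_iq_i\cos\xi_i\Big|+n\tau^2\qquad(s\le\tau).$$
By Chebyshev's inequality, the absolute value is at most $\sqrt{n/\kappa}$ except with probability $\kappa$. As $\tau\sqrt n\le\frac12\sqrt{\kappa\log B}$, the right side is then at most $\log B$. Hence $\mathbb P(E_B^c)\le\kappa$.

Fix $s$, $x$ and a unit vector $u$. Write $\Lambda_j,w_j$ for the quantities associated with the $j$th coordinate function. The variables
$$T_j(u)=\Lambda_j\mathbf 1\{\Lambda_j\le B\}\langle u,w_j\rangle^2$$
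are independent over $j$, and $u^\top\Gamma_su=M^{-1}\sum_jT_j(u)$.

Under the law tilted by $\Lambda_j$, the entries $Z_{ij}$ are independent, with $\mathbb P(Z_{ij}=z)=(1+sz\cos x_i)/2$ for $z=\pm1$. The coordinates of $w_j$ are then independent, centered and bounded by $2$. Hoeffding's lemma bounds the tilted expectation of $e^{\lambda\langle u,w_j\rangle}$ by $e^{2\lambda^2}$. Averaging over $\lambda\sim N(0,1/8)$ gives
$$\mathbb E_Z\big[\Lambda_je^{\langle u,w_j\rangle^2/16}\big]\le\sqrt2.$$
Using $e^{ay}-1\le a(e^y-1)$ for $0\le a\le1$, we obtain
$$\mathbb E_Ze^{T_j(u)/(16B)}\le1+(\sqrt2-1)/B\le e^{1/B}.$$

The unit sphere has a $1/4$-net $\mathcal N$ of size at most $9^n$, and every symmetric matrix $\Gamma$ satisfies $\|\Gamma\|\le2\max_{u\in\mathcal N}|u^\top\Gamma u|$ [14, Chapter 4]. Therefore
$$\mathbb E_Z\|\Gamma_s\|\le\frac{32B}M\log\sum_{u\in\mathcal N}\mathbb E_Ze^{\sum_jT_j(u)/(16B)}\le\frac{32B}M\Big(n\log9+\frac MB\Big)=32(1+\log9).$$

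In both cases, (6), (7) and Step 2 bound the average success probability by $1/K+C_0\kappa$. Some fixed choice of $k^*$, $q$ and the masks has success probability no larger than this average. $\square$

### Proof of Theorem 2

We use a standard consequence of symmetrization, contraction [10, Theorems 4.4 and 4.12] and the bounded differences inequality. Let $W$ be a function of one observation with $|W|\le1$, and put $t_\alpha=\sqrt{2\log(1/\alpha)/m}$. For the mean over either half or the whole sample, each of the bounds
$$\sup_q|(\hat{\mathbb E}-\mathbb E)[qW]|\le2\rho+t_\alpha,\qquad\sup_q|(\hat{\mathbb E}-\mathbb E)[q^2W]|\le8\rho+t_\alpha\tag{8}$$
holds with probability at least $1-\alpha$.

Take $\alpha=1/(8K)$ and $t=8\rho+t_\alpha$. For small enough $c$, we have $t\le\nu^2/16$. Apply the first bound to every $r_k$ and the second to $\epsilon^2$. They all hold with probability at least $3/4$.

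On this event, $\hat{\mathbb E}[q^2\epsilon^2]\ge\nu^2/16$ for all $q$. Maximizing over the scale of the critic gives
$$\Psi(g_{k^*};\mathcal F)\le\sup_q\frac{(\hat{\mathbb E}[q\epsilon])^2}{\hat{\mathbb E}[q^2\epsilon^2]}\le\frac{16t^2}{\nu^2}.$$
For $k\ne k^*$, the number $\lambda_k=\hat{\mathbb E}[q_kr_k]$ satisfies $\delta\nu^2-t\le|\lambda_k|\le1$. The critic $\lambda_kq_k$ shows that $\Psi(g_k;\mathcal F)\ge\frac34\lambda_k^2$. If $\delta\ge6t/\nu^3$, then $|\lambda_k|\ge5t/\nu$, and $k^*$ is the unique minimizer. $\square$

### Proof of Theorem 3

For $k\ne k^*$, put $W_k=\kappa(r_k-\epsilon)/\beta_k$. Then $|W_k|\le1$ and $\mathbb E[qW_k]=\kappa\,\mathbb E[qq_k]$. Apply the first bound in (8) on the first half, with $\alpha=1/(8K)$. For small enough $c$, all these deviations are at most $\kappa\nu^2/4$, with probability at least $7/8$. The critic $f$ fitted to the pair $\{k,k^*\}$ maximizes $|\hat{\mathbb E}_1[qW_k]|$. On this event it therefore satisfies $|\mathbb E[fq_k]|\ge\nu^2/2$.

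Condition on the first half. By Hoeffding's inequality, with probability at least $7/8$, all the means $\hat{\mathbb E}_2[f_{kl}r_j]$ are within $t=\sqrt{2\log(8K^3)/m}$ of their expectations. The criterion in (3) is then at most $t$ for $k^*$ and at least $\delta\nu^2/2-t$ for every other candidate. The rule succeeds if $\delta>4t/\nu^2$.

For the lower bound, fix $q\in\mathcal Q$ and $\delta=1/(4\sqrt n)$. Let $X=q(Z)$, $g_1=0$, $g_2(x)=\delta x$, and $g_k(x)=-\delta x$ for $k\ge3$. Let $Y\in\{-1/2,1/2\}$ have conditional mean either $0$ or $\delta q(Z)$. Both instances belong to $\mathcal I(\delta)$, with $k^*=1$ and $k^*=2$ respectively. The Kullback–Leibler divergence of the second sample law from the first is at most $4n\delta^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. No rule succeeds with probability $3/4$ under both. $\square$

### Proof of Theorem 4

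We define a family of losses that will also serve for Theorem 5(a). Let $\mathbf e=(e_1,\dots,e_M)$ be an orthonormal basis of the span of $\mathcal Q$. Let $\psi_\lambda(a)=\operatorname{sign}(a)(|a|-\lambda)_+$ act coordinatewise. For a candidate with residual $r$, set
$$S_\lambda=\big\langle\psi_\lambda(\hat{\mathbb E}_1[\mathbf e\,r]),\ \hat{\mathbb E}_2[\mathbf e\,r]\big\rangle.$$

Fix a wrong candidate. Write its residual as $r=\epsilon+\Delta$, where $\mathbb E[\Delta\mid Z]=\beta q$ and $|\Delta|\le\gamma:=|\beta|/\kappa$. Put $u=\psi_\lambda(\hat{\mathbb E}_1[\mathbf e\,r])$ and $v=\psi_\lambda(\hat{\mathbb E}_1[\mathbf e\,\epsilon])$. Its score minus the correct candidate's score is
$$\hat{\mathbb E}_2\big[\langle u-v,\mathbf e\rangle\epsilon+\langle u,\mathbf e\rangle\Delta\big].$$
Given the first half, this has mean $\beta\langle u,\mathbb E[\mathbf e\,q]\rangle$ and variance at most
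$$\Sigma=\frac2m\big(|u-v|^2+\gamma^2|u|^2\big).\tag{9}$$

Now take $\lambda=0$. The conditional mean is $\beta\hat{\mathbb E}_1[qr]$. By Chebyshev's inequality, it is at least $\beta^2\nu^2/2$ except with probability $4/(m\beta^2\nu^4)$. Bessel's inequality and a variance calculation give
$$\mathbb E|u|^2\le1+M/m,\qquad\mathbb E|u-v|^2\le\gamma^2(1+M/m).$$
Since $M\le2m$, we have $\mathbb E\Sigma\le12\gamma^2/m$. Applying Chebyshev's inequality conditionally, the score difference is nonpositive with probability at most
$$\frac4{m\beta^2\nu^4}+\frac{48}{\kappa^2m\beta^2\nu^4}.$$
A union bound over candidates gives $\delta_{\rm loss}\le C/\sqrt n$. Theorem 3 and $\delta_{\rm all}\le\delta_{\rm loss}$ complete the proof. $\square$

### Proof of Theorem 5

By our choice of $\kappa$, the success probability in Theorem 1 is at most $5/8$. Any $\delta$ satisfying its hypotheses is therefore a lower bound on $\delta_{\rm loss}$.

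In each scenario we bound $\rho$ below. Taking $c$ small then forces $n$ to be large, ensures the conditions of Theorems 2 and 3, and gives $\delta\le3\kappa$ in Theorem 1. The claims about $\delta_{\rm all}$ follow from Theorem 3.

**(a)** The maximal inequality for finite classes gives $\rho\le\sqrt{2\log(2M)/m}$. The lower bound follows from Theorem 1(ii) if $M\ge en$, and from Theorem 3 otherwise.

For the upper bound, use $S_\lambda$ with the coordinate basis and
$$\lambda=2\sqrt{\log(2+M/n)/m},\qquad\text{so that}\qquad e^{-m\lambda^2/4}\le2m/M.$$
Keep the notation of the preceding proof, and suppose without loss of generality that $q=e_1$. For $j\ne1$, the variables $e_jr$, $e_j\epsilon$ and $e_j\Delta$ are centered. Hoeffding's inequality gives
$$\mathbb Eu_j^2\le\int_0^\infty4t\,e^{-m(\lambda+t)^2/2}\,dt\le\frac4me^{-m\lambda^2/2}\le\frac8M.$$

Next, $|u_j-v_j|\le|\hat{\mathbb E}_1[e_j\Delta]|$, and the right side has fourth moment at most $3\gamma^4/m^2$. Moreover, $u_j=v_j=0$ except with probability $4e^{-m\lambda^2/2}$. By Cauchy–Schwarz,
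$$\mathbb E(u_j-v_j)^2\le\frac{2\sqrt3\,\gamma^2}me^{-m\lambda^2/4}\le\frac{7\gamma^2}M.$$
Finally, $|u_1|\le1$ and $|u_1-v_1|\le\gamma$. Thus (9) gives $\mathbb E\Sigma\le34\gamma^2/m$.

If $|\beta|\ge4\lambda$, the conditional mean $\beta u_1$ is at least $\beta^2/2$ whenever $|\hat{\mathbb E}_1[e_1r]-\beta|\le|\beta|/4$. Two applications of Chebyshev's inequality show that the score difference is nonpositive with probability at most
$$\frac{16}{m\beta^2}+\frac{136}{\kappa^2m\beta^2}.$$
A union bound gives resolution at most $4\lambda+C/\sqrt n$.

**(b)** Consider continuous piecewise linear functions supported on $[0,p+2]$ with integer knots. They form a space of dimension $p+1$. Some nonzero member $\phi$ therefore satisfies $\mathbb E[\phi(G)G^j]=0$ for $0\le j<p$, where $G\sim N(0,1)$. Normalize it so that $\sup|\phi|=1$. It is a linear combination of the $p+3$ units $(x-l)_+$ with $0\le l\le p+2$. It is $2$-Lipschitz and vanishes at zero. We take $\nu^2=\mathbb E\phi(G)^2>0$, which depends only on $p$. Contraction gives
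$$\rho\le4\,\mathbb E\Big|\frac1m\sum_i\sigma_iZ_i\Big|\le4\sqrt{d/m}.$$

Draw $w,w'$ independently and uniformly from the unit sphere, and put $T=\langle w,w'\rangle$. Expanding $\phi$ in orthonormal Hermite polynomials gives $R=\sum_{j\ge p}\hat\phi_j^2T^j$. Hence $|R|\le|T|^p\le T^2$. For every $j\ge1$,
$$\mathbb ET^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le d^{-j}\,\mathbb EG^{2j}.$$
Expanding the exponential now yields
$$\mathbb E\big[R^2e^{d|R|/4}\big]\le\mathbb E\big[T^{2p}e^{dT^2/4}\big]\le d^{-p}\,\mathbb E\big[G^{2p}e^{G^2/4}\big].$$
This is at most $n^{-2}$ when $d\ge Cn^{2/p}$. Thus $\mathcal Q$ is $(d/4)$-spread. Theorem 1(i) and Theorem 2 give matching bounds.

**(c)** Since $|\mathcal Q|=M^b$, we have $\rho\le\sqrt{2\log(2M^b)/m}$. Under the uniform measure on $\mathcal Q$, the variable $bR$ is binomial with parameters $b$ and $1/M$. Put $H=b\log(M/(en^2))$. Using $R^2\le R$ and $b\le n$,
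$$\mathbb E[R^2e^{HR}]\le\frac{e^{H/b}}M\Big(1+\frac{e^{H/b}}M\Big)^{b-1}\le\frac1{en^2}\exp\Big(\frac b{en^2}\Big)\le n^{-2}.$$
As $M\ge n^3$ and $n$ is large, $H\ge\frac14b\log M$. Theorem 1(i) and Theorem 2 again give matching bounds. $\square$
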